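# A NOTE ON SHARP LABELS IN THE PARTITIONING SHORTEST PATH ALGORITHM

Claude

*Autonomous unpublished manuscript*

Desrochers showed that, on networks without negative length cycles, the Partitioning Shortest Path (PSP) algorithm can be made to scan only sharp labels in $O(|N|^3)$ time. His proof adds a step that repairs labels and relies on the earlier analysis of the PSP algorithm. In this note we give a short, self-contained proof in which no label is repaired: iteration $k$ scans only nodes at depth $k$ in the current tree. One invariant gives sharpness, correctness and the stronger bound $O(|N||A|)$, a bound already known from other methods. The same invariant verifies Desrochers' own algorithm and yields an early test for negative length cycles reachable from the root.

shortest path * sharp labels * computational complexity * negative length cycles

## 1. Introduction

A labelling algorithm for the shortest path tree (SPT) problem wastes effort when it scans a node whose label exceeds the length of its current tree path, because that node must be scanned again. An algorithm that never does so is called *sharp*. Desrochers [2] proved that, in the absence of negative length cycles, the PSP algorithm has a sharp variant of complexity $O(|N|^3)$. We reprove this theorem by changing only the rule that selects the next node. The proof uses no earlier result.

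## 2. Notation and background

Let $G=(N,A)$ be a directed network with real arc lengths $l(u,v)$, at least two nodes and no parallel arcs. Every node is assumed reachable from the root $r$, so $|N|-1\le |A|\le |N|^2$. Except in Section 4, no cycle has negative length. The arcs leaving each node are stored in a list, and additions, subtractions and comparisons take unit time.

The following scheme keeps a label $d(v)$ and a predecessor $p(v)$ for each node.

**The PSP algorithm** (Glover, Klingman and Phillips [4])

*Step 0. Initialize.* Put $d(r)=0$ and $d(v)=\infty$ for $v\ne r$, with all predecessors undefined. Put $k=0$, NOW $=\{r\}$ and NEXT $=\emptyset$.

*Step 1. Select.* Choose a node $u$ of NOW. If there is none, go to Step 3.

*Step 2. Scan $u$.* Remove $u$ from NOW. For each arc $(u,v)$ with $d(u)+l(u,v)<d(v)$, *relabel* $v$: put $d(v)=d(u)+l(u,v)$ and $p(v)=u$, and place $v$ in NEXT unless it is already in one of the lists. Return to Step 1.

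*Step 3. Transfer.* Stop if NEXT is empty. Otherwise increase $k$ by one, move all of NEXT into NOW and return to Step 1.

An *iteration* is the work done for one value of $k$. A node is *eligible* if it is in NOW or NEXT. An arc $(u,v)$ is *tight* if $d(v)=d(u)+l(u,v)$, and a path is tight if all its arcs are.

Let $T$ consist of the nodes with finite labels and the arcs $(p(v),v)$. We shall show that $T$ remains a tree rooted at $r$. Write $P(v)$ for its path from $r$ to $v$. The *depth* of $v$ is the number of arcs of $P(v)$. Following Shier and Witzgall [8], we call $v$ and its label *sharp* if $d(v)$ is the length of $P(v)$.

Between scans, every arc $(u,v)$ satisfies

$$d(v)\ge d(u)+l(u,v)\qquad\text{if } p(v)=u, \tag{1}$$

$$d(v)\le d(u)+l(u,v)\qquad\text{if } u \text{ is not eligible}. \tag{2}$$

Indeed, (1) was an equality when $v$ was last relabelled, and labels never increase. In (2), either $d(u)=\infty$ or $u$ has been scanned with its present label. Together they give:

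$$\text{if no proper ancestor of } u \text{ is eligible, then } P(u) \text{ is tight.} \tag{3}$$

Earlier algorithms obtain sharpness in several ways. Glover, Klingman, Phillips and Schneider [5] correct the whole subtree of each relabelled node, for a total of $O(|N|^2|A|)$ with arbitrary lengths. Desrochers [2] corrects only the path to the node about to be scanned, and takes correctness and the number of iterations from two lemmas and a theorem of [4]. Glover and Klingman [3] give further sharp PSP algorithms with improved bounds.

Tarjan's subtree disassembly [9] (see also [1]) removes the proper descendants of a relabelled node from the tree. It is sharp and takes $O(|N||A|)$ time. It maintains a structure for enumerating subtrees, and its analysis combines an amortization argument with the Bellman–Ford count of passes.

The proof below needs no corrections, no subtree structure and no amortization. Its closest antecedent is the dynamic breadth-first search of Goldfarb, Hao and Kai [6], discussed in Section 6.

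## 3. A sharp algorithm without label repair

Replace Step 1 by the following.

*Step 1′. Select at depth $k$.* Choose a node $u$ of NOW whose depth in the current tree is $k$. If there is none, move the rest of NOW into NEXT and go to Step 3.

We first record what a scan does to the tree.

**Lemma.** *Suppose that $G$ has no negative length cycle, $T$ is a tree rooted at $r$ with $d(r)=0$, and $P(u)$ is tight. Then $u$ is sharp. Scanning $u$ relabels no node of $P(u)$ and keeps $T$ a tree, and every node that is relabelled or changes depth ends up as a proper descendant of $u$.*

**Proof.** For $v$ on $P(u)$, the part of $P(u)$ from $v$ to $u$ has length $d(u)-d(v)$. Taking $v=r$ shows that $u$ is sharp. If the scan relabelled such a node $v$, the arc $(u,v)$ would close a cycle of length
$$d(u)-d(v)+l(u,v)<0.$$
Thus each relabelling takes a node outside $P(u)$ and hangs it, with any descendants it has, below $u$. ∎

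**Theorem.** *If $G$ has no negative length cycle, the PSP algorithm with Step 1′ scans only sharp nodes and finds a shortest path tree in at most $|N|$ iterations. It can be implemented in $O(|N||A|)$ time, and hence in $O(|N|^3)$ time.*

**Proof.** We show that the following holds after every step.

> **(I)** $T$ is a tree rooted at $r$ with $d(r)=0$. The nodes of NOW have depth at least $k$, and those of NEXT have depth greater than $k$.

Step 0 establishes (I), and Steps 1′ and 3 plainly preserve it. A selected node $u$ has depth $k$, so by (I) none of its proper ancestors is eligible. By (3) the Lemma applies. Hence $u$ is sharp, and every node that the scan relabels or moves ends at depth greater than $k$. So Step 2 also preserves (I).

No depth exceeds $|N|-1$, so the algorithm stops with $k\le |N|-1$. No node is then eligible, and (2) holds on every arc. Summing (2) along any path from $r$ to $v$ shows that its length is at least $d(v)$. In particular $d(v)$ is finite, and by (3) the path $P(v)$ has length exactly $d(v)$. Thus $T$ is a shortest path tree.

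To perform the scans of iteration $k$, call VISIT$(r,0)$:

```
VISIT(u, j):
    if j < k then
        for each arc (u, v) of G do
            if p(v) = u then VISIT(v, j + 1)
    else if u is in NOW then scan u
```

By the Lemma, a scan at depth $k$ can only remove branches from levels $0,\dots,k$ of $T$, and it leaves the path of open calls intact. VISIT is therefore a depth-first search of a tree that only shrinks. It meets no node twice, and it meets every node that stays in these levels. So it examines each arc of $G$ at most once and leaves no node of depth $k$ in NOW. With list membership kept in an array, an iteration costs $O(|N|+|A|)=O(|A|)$. ∎

This completes the proof of the main result. The invariant also applies to the particular algorithm of [2], which keeps the unrestricted Step 1 and inserts the following step before the scan.

*Step 1a. Repair the path to $u$.* For each non-sharp node $v$ of $P(u)$, replace $d(v)$ by the length of $P(v)$, and place $v$ in NEXT unless it is already eligible.

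**Proposition 1** (Desrochers). *If $G$ has no negative length cycle, the PSP algorithm with Step 1a is sharp and finds a shortest path tree in $O(|N|^3)$ time, whatever the order of selection.*

**Proof.** By (1), a non-sharp label exceeds the length of its tree path. Step 1a therefore lowers labels, makes the nodes concerned eligible and leaves their entering tree arcs tight. These are the only properties of relabelling used to derive (1)–(3), which thus remain valid.

By (3), a non-sharp node has an eligible proper ancestor. Its depth therefore exceeds $k$, and placing it in NEXT preserves (I). After Step 1a the path $P(u)$ is tight and $u$ has depth at least $k$. By the Lemma, $u$ is sharp and its scan preserves (I). Termination and correctness follow as before. Each iteration treats at most $|N|$ nodes, at a cost of $O(|N|)$ each if $l(p(v),v)$ is stored with $p(v)$. ∎

## 4. Detecting negative length cycles

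Now allow negative length cycles, and add the following test to Step 2.

*Test.* Before relabelling $v$ from $u$, check whether $v$ lies on $P(u)$. If so, stop and return the cycle formed by $(u,v)$ and the part of $P(u)$ from $v$ to $u$.

The calculation in the Lemma shows that a returned cycle has negative length. The assumption on cycles served only to exclude this event, so (I) holds until the test succeeds. If the test never succeeds, the algorithm stops within $|N|$ iterations, with finite labels satisfying (2) on every arc. Summing (2) around any cycle then shows that its length is non-negative. Hence the algorithm returns a negative length cycle exactly when one exists. It does so at the first relabelling that would create a cycle of predecessors.

In VISIT, the nodes of $P(u)$ are those with an open call. Marking a node on entry and unmarking it on exit makes the test take constant time, and the bound remains $O(|N||A|)$. With Step 1a, marking and unmarking $P(u)$ costs $O(|N|)$ per scan, and the bound remains $O(|N|^3)$.

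## 5. Conclusion

Scanning the current tree level by level is enough to obtain a sharp algorithm for the general SPT problem. For non-negative lengths, [2] also announces a sharp threshold variant of complexity $O(|N|^3)$ and a variant with limited transfers of complexity $O(|N|^2)$. These bounds need no label repair either. We state them for a general transfer rule.

**Proposition 2.** *Let all arc lengths be non-negative and let $1\le q\le |N|$. Modify the PSP algorithm of Section 2 as follows.*

- *Step 3 transfers at most $q$ nodes, chosen in $O(q|N|)$ time and including a node of least label in NEXT.*
- *A node chosen in Step 1 is moved to NEXT unscanned if it has an eligible proper ancestor.*

*The resulting algorithm is sharp and finds a shortest path tree in $O(q|N|^2)$ time.*

**Proof.** By (3), the Lemma applies to every scan. At the start of an iteration, let $w\in$ NOW have the least label $\mu$ among eligible nodes. Since lengths are non-negative, every label assigned afterwards is at least $\mu$. So $w$ is never relabelled, and eligible nodes keep labels of at least $\mu$.

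Suppose that $w$, when chosen, has an eligible proper ancestor $x$, and let $y$ follow $x$ on $P(w)$. To be eligible, $x$ must have been relabelled since the scan that set $d(y)$. Using (1) along the path from $y$ to $w$, we get
$$d(x)\le d(x)+l(x,y)<d(y)\le d(w)=\mu,$$
a contradiction. Thus $w$ is scanned and is never eligible again.

There are consequently at most $|N|$ iterations, each treating at most $q$ nodes in $O(|N|)$ time per node. At termination no node is eligible, and $T$ is optimal as in the Theorem. ∎

Taking $q=|N|$ covers the transfer of all nodes with labels up to a given threshold, provided the threshold is at least the least label in NEXT. This gives $O(|N|^3)$. A constant $q$ gives $O(|N|^2)$. We make no claim about the speed of these algorithms in practice.

## 6. Note

The idea of matching depth to the iteration number is due to Goldfarb, Hao and Kai [6]. Their basic rule scans a node in pass $k$ only if the path that produced its label has $k$ arcs. Step 1′ uses the depth in the current tree, which also changes when an ancestor is relabelled, and this is what gives sharpness here.

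Withholding the scan of a node whose ancestor has improved is the idea behind [9]. Repeating a depth-first search with a growing depth limit is iterative deepening [7]. The test of Section 4 is the usual ancestor test (see [1]), and detection as soon as a predecessor cycle forms appears in [3] and [9].

We have not had access to the full texts of [3] and [6], and claim no priority for the selection rule or for the bound $O(|N||A|)$. The contribution of this note is the short proof, including the observation that the top levels of the tree only shrink during an iteration and can therefore be searched without maintaining depths or subtrees.
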